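\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\EQ}{\mathsf{E}_{\mathsf{Q}}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tY}{\widetilde{Y}}

\begin{document}

\title[Stochastic control of Billingsley's example]{Stochastic Control of Billingsley's Example at the Koml\'os--Major--Tusn\'ady Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Empirical distribution; stochastic control; stopping time; strong approximation.}
\subjclass{60F17, 93E20, 60G40, 62G30}

\begin{abstract}
Let $F_n$ be the empirical distribution function of $n$ uniform lifetimes. A controller who watches $\sqrt n[F_n(t)-t]$ may multiply the hazard rate by a factor $1+O(n^{-1/2})$, may change this factor continuously, and may stop. The data of the problem depend on the whole past; they are Lipschitz in the uniform metric and $\frac12$-H\"older in time. We prove that the value differs from that of the corresponding problem for the Brownian bridge with controlled drift by at most
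$$
\text{const.}\,\frac{\log n}{\sqrt n}.
$$
This order is best possible over the class. The bound also holds for random walks with bounded steps, and for zero-sum games of control and stopping under Isaacs' condition whenever both games have a value.
\end{abstract}
\maketitle

\section{\bf Introduction}

Take independent random variables $\xi_1,\dots,\xi_n$, uniform on $[0,1]$, with empirical distribution function $F_n$. The process $X^n_t=\sqrt n[F_n(t)-t]$ converges in law to the Brownian bridge $X$ (Billingsley (1968), \cite{Bil}). Liptser (2009), \cite{Lip}, studied this example through the It\^o equations
\begin{equation}\label{ito}
X^n_t=-\int_0^t\frac{X^n_s}{1-s}ds+\MM^n_t,\qquad X_t=-\int_0^t\frac{X_s}{1-s}ds+W_t .
\end{equation}
Here $W$ is a Brownian motion, $\MM^n=(nF_n-\mathbf A^n)/\sqrt n$, and $\mathbf A^n_t=n\int_0^t\frac{1-F_n(s)}{1-s}ds$ is the compensator of $nF_n$. With stopping times and stochastic exponentials he obtained Kolmogorov's exponential bound and showed that the two equations have the same moderate deviations.

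These two tools are also two ways of acting on the process. Regard the $\xi_i$ as lifetimes. For a bounded predictable $\alpha$, the stochastic exponential of $\int\alpha\,d\MM^n$ is the density of a measure $\QQ$ under which the hazard rate of each survivor is multiplied by $1+\alpha_t/\sqrt n$. In the Gaussian equation the same operation adds the drift $\alpha_tdt$. We ask how well the second equation in \eqref{ito} describes the first when the exponential and the stopping time are chosen optimally from the observed path.

Write $x_{[0,t]}$ for the path $x$ frozen from time $t$ at the value $x_t$, and $x_{[0,t)}$ for the path frozen at $x_{t-}$. For $U=X^n$ or $X$, let
\begin{equation}\label{value}
V(U)=\sup_{u,\tau}\EQ\Big[\int_0^\tau r(t,U_{[0,t)},u_t)dt+f(\tau,U_{[0,\tau]})\Big],
\end{equation}
where $u$ is a predictable control with values in a compact set, $\tau\le1$ is a stopping time, and $\QQ$ corresponds to $\alpha_t=\beta(t,U_{[0,t)},u_t)$. Suppose that $\beta$ is bounded and that $\beta,r,f$ are Lipschitz in the path, $\frac12$-H\"older in time and continuous in the control. We prove that, for large $n$,
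\begin{equation}\label{main}
|V(X^n)-V(X)|\le\text{const.}\,\frac{\log n}{\sqrt n},
\end{equation}
and that this order cannot be improved uniformly over such data. One example is the largest mean of Kolmogorov's statistic when the hazard rate may be distorted adaptively by a factor between $1-n^{-1/2}$ and $1+n^{-1/2}$. Theorem \ref{thmain} also covers random walks with bounded steps and, under Isaacs' condition, zero-sum games that have a value.

With no control and no stopping, \eqref{main} is the theorem of Koml\'os, Major and Tusn\'ady (1975), \cite{KMT}, in its Wasserstein form. Their coupling looks into the future, so it does not carry strategies from one process to the other. For a random walk and Brownian motion, the only coupling that respects both filtrations is the independent one (Bartl et al.\ (2025), \cite{BBPSZ}).

The published bounds known to us for path-dependent problems are much larger than \eqref{main}. For stopping games in the binomial model, Kifer (2006), \cite{K1}, obtained $n^{-1/4}(\log n)^{3/4}$ by Skorokhod embedding, and he asked in \cite{K2} whether the quantile method can do better. For control, Dolinsky (2012), \cite{Dol}, and Tan (2014), \cite{Tan}, obtained exponents of about $1/8$ in settings that also allow controlled volatility. The random walk scheme for backward equations converges for path-dependent data (Briand, Delyon and M\'emin (2001), \cite{BDM}); its rate in the Markov case is studied in \cite{BGGL}.

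Our controller keeps a Gaussian imitation of the observed past and revises it whenever a dyadic interval $I$ ends. A revision has size $n^{-1/2}$ and, in the absence of control, preserves the law of the imitation. A stopping time interrupts only one interval of each length, which accounts for the logarithm. A control is harder to handle because it biases every interval. The bias is of order $\sqrt{|I|/n}$, and adding it over the intervals of one length gives $1/\sqrt{n|I|}$, which is far too large. The main step is to remove the bias by optimal transport and to show that the resulting corrections add up as martingale differences.

We do not treat controlled volatility, or rewards that depend on the control otherwise than through the integral in \eqref{value}. The constant in \eqref{main} is not made explicit.

Section \ref{s2} describes the models. Section \ref{s3} deals with the change of measure, and Section \ref{s4} proves \eqref{main} and its sharpness. The dyadic construction under the original measure is in the Appendix.

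\section{\bf Stochastic calculus for the controlled processes}\label{s2}

Fix $L\ge1$. The letters $C,c_0$ denote positive constants depending only on $L$, and we assume $n\ge n_0(L)$. Put $\rho_n=\log n/\sqrt n$. We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $\|y\|_{4,\QQ}=(\EQ\|y\|^4)^{1/4}$ for a random number or path $y$. The standard Gaussian measure is $\gamma$.

\subsection{Four Processes}
Let $U$ be one of $X^n$, $X$, $S^n$, $W$. Here $S^n_t=n^{-1/2}\sum_{i\le nt}\xi_i$, where now the $\xi_i$ are i.i.d.\ with $\EE\xi_i=0$, $\EE\xi_i^2=1$ and $|\xi_i|\le L$. Let $(\mathscr F_t)$ be the filtration of $U$, and let $\MM$ be $\MM^n$, $W$, $S^n$, $W$ respectively. Put $\kappa(s,t)=\frac{1-t}{1-s}$ in the first two cases and $\kappa\equiv1$ in the others. Solving \eqref{ito} as in \cite[Lemma 2.1]{Lip} gives
\begin{equation}\label{innov}
U_I:=U_b-\kappa(a,b)U_a=\int_I\kappa(s,b)d\MM_s,\qquad I=(a,b],\ b<1 .
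\end{equation}
For a predictable $\alpha$ with $|\alpha|\le L$, define
$$
\zz_t=1+\int_0^t\zz_{s-}\alpha_sd\MM_s,\qquad \zz_I=\zz_b/\zz_a,\qquad d\QQ=\zz_1d\PP .
$$
For $S^n$ we take $\alpha$ constant on each interval $(\frac{i-1}n,\frac in]$, so that the law of $\xi_i$ is tilted by $1+\alpha\xi_i/\sqrt n$.

\subsection{The Game}\label{game}
A maximizer chooses a predictable control $u$ and a stopping time $\tau\le1$. A minimizer chooses $w$ and $\sigma\le1$ in the same way. The controls take values in compact metric spaces. Either player may be denied the right to stop, in which case that player's stopping time equals $1$.

The data are measurable functions $f(t,x)\le g(t,x)$, $\beta(t,x,u,w)$ and $r(t,x,u,w)$, where $x\in\mathbb D_{[0,1]}$. We assume the following.
\begin{itemize}
\item Each of the four functions satisfies, for fixed controls,
$$
|\varphi(t,x)-\varphi(s,y)|\le L\big(\|x-y\|+\sqrt{|t-s|}\big).
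$$
\item $\beta$ and $r$ are continuous in $(u,w)$, $|\beta|\le L$, and $|r(0,0,u,w)|\le L$.
\item Isaacs' condition holds: for all $t,x$ and $z\in\mathbb R$,
$$
H(t,x,z):=\max_u\min_w(\beta z+r)=\min_w\max_u(\beta z+r).
$$
\end{itemize}
Let $\alpha_t$ and $r_t$ be the values of $\beta$ and $r$ at $(t,U_{[0,t)},u_t,w_t)$. The payoff is
$$
\mathcal J=\EQ\Big[\int_0^{\tau\wedge\sigma}r_tdt+f(\tau,U_{[0,\tau]})\mathbf 1_{\{\tau\le\sigma\}}+g(\sigma,U_{[0,\sigma]})\mathbf 1_{\{\sigma<\tau\}}\Big].
$$
For $S^n$ the players act only at the times $i/n$, and on $(\frac in,\frac{i+1}n]$ the functions $\beta,r$ are evaluated at $(\frac in,U_{[0,i/n]})$. Set
$$
\underline V(U)=\sup_{u,\tau}\inf_{w,\sigma}\mathcal J,\qquad \overline V(U)=\inf_{w,\sigma}\sup_{u,\tau}\mathcal J,
$$
and write $V(U)$ when they agree.

In the one-player problem \eqref{value}, Isaacs' condition and the existence of the value are automatic. The game for $S^n$ always has a value. Backward induction gives it as $y_0$, where, in obvious notation, $y_n=f_n$ and
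$$
y_i=\min\Big\{g_i,\max\Big\{f_i,\ \EE_iy_{i+1}+\tfrac1nH_i\big(\sqrt n\,\EE_i[y_{i+1}\xi_{i+1}]\big)\Big\}\Big\}.
$$
This is the scheme of \cite{BDM} with two barriers. For the Brownian game and its backward equation, see \cite{Ham}.

\subsection{Blocks}
Let $h=\lceil K\log n\rceil/n$, where $K=K(L)\ge1$ is fixed in the Appendix, and let $t_k=kh$. A \emph{block} of level $j\ge0$ is an interval
$$
I=(a,b]=\big(i2^jh,(i+1)2^jh\big],\qquad i\ge0,\quad b+|I|\le1 .
$$
There are at most $C\log n$ levels. The blocks of level $0$ are the \emph{cells} $I_k=(t_k,t_{k+1}]$, $0\le k<N$, where $1-2h<t_N\le1-h$. Any other block has two halves $I^-=(a,c]$ and $I^+=(c,b]$, which are blocks. Put $s_I^2=|I|\kappa(a,b)\in[|I|/2,|I|]$ and $s_k=s_{I_k}$.

For a grid point $t\le t_N$, let $\mathcal P(t)$ be the partition of $(0,t]$ into the maximal blocks contained in it. It has at most two blocks of each length $\ell$, because the right end of such a block lies in $(t'-\ell,t'+\ell]$ with $t'=\min(t,1-2\ell)$. Also,
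\begin{equation}\label{part}
\mathcal P(b)=\mathcal P(a)\cup\{I\}\quad\text{if $I=(a,b]$ is the longest block ending at $b$.}
\end{equation}
This applies in particular to every left half.

Define grid functions $\ee_k(t)=\kappa(t_{k+1},t)\mathbf 1_{\{t\ge t_{k+1}\}}$, extended as right-continuous step functions. On the grid, $U=\sum_kU_{I_k}\ee_k$. Let $E_I$ be the span of $\{\ee_k:I_k\subseteq I\}$, with the Euclidean norm $|\sum y_k\ee_k|^2=\sum y_k^2/s_k^2$. An element $y\in E_I$ vanishes on $[0,a]$, equals $\kappa(b,t)y(b)$ at grid points $t\ge b$, and satisfies
\begin{equation}\label{sup}
\|y\|\le\sqrt{|I|}\,|y| .
\end{equation}
For a family $Y=(Y^I)$ with $Y^I\in E_I$, define its \emph{defect}
$$
D(Y)=\max_{t\in\{t_0,\dots,t_N\}}\Big[\sum_{I\in\mathcal P(t)}|U_I-Y^I(b)|+\sum_{I:\,a<t<b}\|Y^I-Y^{I^-}-Y^{I^+}\|\Big].
$$

Attach to each block three auxiliary uniform variables, independent of each other, of those of other blocks, and of $U$. Let $\GG_t$ be generated by $\mathscr F_t$ and the auxiliary variables of the blocks with $b\le t$.

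\subsection{Estimates for the Stochastic Exponential}
From now on $\alpha$ may be $(\GG_t)$-predictable. Put
$$
\bar\alpha_k=\frac1h\EQ\Big[\int_{I_k}\alpha_tdt\,\Big|\,\GG_{t_k}\Big],\qquad d_k=\EQ[U_{I_k}|\GG_{t_k}]-h\bar\alpha_k .
$$

\begin{lemma}\label{lz}
The process $\zz$ is a positive martingale, and
\begin{itemize}
\item[{\bf (i)}] $\|\zz_1\|_{64}+\|1/\zz_I\|_{64}\le C$ and $\|\zz_I-1\|_{32}\le C\sqrt{|I|}$ for each block $I$;
\item[{\bf (ii)}] $\|d_k\|_{4,\QQ}\le Ch$ and $\sum_k\|d_k\|_{4,\QQ}\le C\sqrt h$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (i)} The jumps of $\int\alpha\,d\MM$ are at most $\frac12$ in modulus, and $(1+x)^p\le1+px+Cx^2$ for $|x|\le\frac12$, $p=\pm128$. By It\^o's formula, $\zz^p\exp(-C\langle\MM\rangle)$ is a supermartingale. The variable $\langle\MM\rangle_1$ is either $1$ or the average of the $n$ standard exponential variables $-\log(1-\xi_i)$. So $\EE\exp(C\langle\MM\rangle_1)$ is bounded for large $n$, and the Cauchy--Schwarz inequality gives $\EE\zz_T^{\pm64}\le C$ for all stopping times $T$. In particular $\zz$ is a martingale.

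The same holds with $\alpha\mathbf 1_I$ in place of $\alpha$. The inequalities of Burkholder and Doob then give
$$
\|\zz_I-1\|_{32}\le C\big\|[\MM]_b-[\MM]_a\big\|_{32}^{1/2}\le C\sqrt{|I|}.
$$
For $X^n$ we used that $n([\MM]_b-[\MM]_a)$ is binomial with mean $n|I|\ge1$.

{\bf (ii)} By Girsanov's theorem (for counting processes, see \cite[Ch.~19]{LS}), $\MM-\int\alpha\,d\langle\MM\rangle$ is a $\QQ$-martingale. Hence $d_k=0$ for $S^n$ and $W$. In the other cases use \eqref{innov} together with
$$
1-\kappa(s,t_{k+1})\le\frac h{1-s},\qquad \frac{d\langle\MM^n\rangle_s}{ds}=1-\frac{X^n_s}{\sqrt n(1-s)},\qquad s\in I_k .
$$
Here $1-s\ge h\ge1/n$, so $\|X^n_s\|_{4,\QQ}\le C\|X^n_s\|_8\le C\sqrt{1-s}$. It follows that $\|d_k\|_{4,\QQ}\le C\int_{I_k}\sqrt{h/(1-s)}\,ds$, which gives both bounds.
\end{proof}

\subsection{Gaussian Pieces under the Original Measure}
The following form of the dyadic scheme is proved in the Appendix.

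\begin{theorem}\label{thP}
There are $\GG_b$-measurable $Y^I\in E_I$, not involving the third auxiliary variables, with the following properties.
\begin{itemize}
\item[{\bf (i)}] Under $\PP$, $Y^I$ is standard Gaussian in $E_I$ and independent of $\GG_a$.
\item[{\bf (ii)}] $\|U_I-Y^I(b)\|_{16}\le C/\sqrt n$.
\item[{\bf (iii)}] If $I$ is not a cell, then $Y^I-Y^{I^-}-Y^{I^+}$ lies in a nonrandom two-dimensional subspace of $E_I$, and
$$
\big\|\,|Y^I-Y^{I^-}-Y^{I^+}|\,\big\|_{16}\le C/\sqrt{n|I|}.
$$
\item[{\bf (iv)}] $\|D(Y)\|_2\le C\rho_n$.
\end{itemize}
\end{theorem}

\section{\bf The change of measure}\label{s3}

Under $\PP$, the vectors $Y^I$ and $Y^{I^-}+Y^{I^+}$ have the same conditional law given $\GG_a$. Under $\QQ$ they need not. We now restore this property.

\subsection{A Transport Inequality}
Let $\mathcal W_4$ be the Wasserstein distance of order four. The point of the next lemma is that two small quantities, $q-1$ and $x-y$, enter as a product. Its proof combines the maximal function estimate used for flows by Crippa and De Lellis \cite{CDL} (see \cite{ABT} for Gaussian spaces) with the comparison of Wasserstein and negative Sobolev norms, as in Peyre \cite{Pey} and Ledoux \cite{Led}.

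\begin{lemma}\label{ltr}
Let $x,y$ be standard Gaussian vectors in $\mathbb R^d$ on one probability space. Suppose that $x-y$ lies in a fixed subspace $\Pi$ of dimension at most two, and let $x_\Pi$ be the projection of $x$ on $\Pi$. Let $q>0$, $\EE q=1$, and let $\mu_0,\mu_1$ be the laws of $x,y$ under $q\,d\PP$. Then, with an absolute constant $C$,
$$
\mathcal W_4(\mu_0,\mu_1)\le B:=C\,\|1/q\|_6^{3/4}\,\big\|(q-1)(1+|x_\Pi|)\,|x-y|\,\big\|_8 .
$$
\end{lemma}

\begin{proof}
We first show that each bounded Lipschitz $\phi$ admits a function $G$ with $\|G\|_{L^{8/7}(\gamma)}\le C\|\nabla\phi\|_{L^{8/7}(\gamma)}$ and
\begin{equation}\label{lus}
|\phi(x)-\phi(y)|\le(1+|x_\Pi|)\,|x-y|\,[G(x)+G(y)],\qquad x-y\in\Pi .
\end{equation}
By Fubini's theorem we may work on each translate of $\Pi$, so assume $d\le2$ and $\Pi=\mathbb R^d$. The classical pointwise inequality (see \cite[Appendix A]{CDL}) reads
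$$
|\phi(x)-\phi(y)|\le C|x-y|\,[M(x)+M(y)],
$$
where $M$ is the centred maximal function of $|\nabla\phi|$ over radii at most $2|x-y|$. If $|x-y|\le1/(1+|x|)$, the Gaussian density varies by a bounded factor on all balls involved. Then $M\le CM_\gamma$ at both points, where $M_\gamma$ is the centred maximal function of $|\nabla\phi|$ with respect to $\gamma$. If $|x-y|>1/(1+|x|)$, then \eqref{lus} holds with $G=|\phi-\int\phi\,d\gamma|$. So take $G=CM_\gamma+|\phi-\int\phi\,d\gamma|$. Its norm is bounded by the Besicovitch maximal theorem and the Gaussian Poincar\'e inequality in $L^{8/7}$.

Let $\mu_t=(1-t)\mu_0+t\mu_1=m_t\gamma$. Jensen's inequality gives $\int m_t^{-6}d\gamma\le\EE q^{-6}$. By H\"older's inequality,
$$
\|\nabla\phi\|_{L^{8/7}(\gamma)}\le\|1/q\|_6^{3/4}\|\nabla\phi\|_{L^{4/3}(\mu_t)}.
$$
Since $\EE\phi(x)=\EE\phi(y)$, we get from \eqref{lus} that, for every $t\in[0,1]$,
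\begin{equation}\label{neg}
\int\phi\,d(\mu_1-\mu_0)=\EE\big[(q-1)(\phi(y)-\phi(x))\big]\le B\|\nabla\phi\|_{L^{4/3}(\mu_t)} .
\end{equation}

The Hopf--Lax function $\phi_t(z)=\inf_{z'}[\phi(z')+|z-z'|^4/(4t^3)]$ is bounded and Lipschitz in $(t,z)$, and $\partial_t\phi_t=-\frac34|\nabla\phi_t|^{4/3}$ almost everywhere. Applying \eqref{neg} to $\phi_t$, we find that for almost every $t$
$$
\frac d{dt}\int\phi_td\mu_t\le\sup_{\lambda\ge0}\Big(B\lambda-\frac34\lambda^{4/3}\Big)=\frac{B^4}4 .
$$
By Kantorovich duality, $\frac14\mathcal W_4^4=\sup_\phi(\int\phi_1d\mu_1-\int\phi\,d\mu_0)\le\frac14B^4$.
\end{proof}

\subsection{Corrected Pieces}
Let $\varsigma(x)=\sqrt{\pi/2}\,\operatorname{sign}x$. For $|\lambda|\le L$ define a probability measure on $\mathbb R$ by
$$
\gamma_{k,\lambda}(dx)=\big[1+\lambda h\,\varsigma(x)/s_k\big]\gamma(dx).
$$
Its density is $1+O(\sqrt h)$ and its mean is $\lambda h/s_k$.

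\begin{theorem}\label{thQ}
There are $\GG_b$-measurable $\hY^I\in E_I$ such that, under $\QQ$,
\begin{itemize}
\item[{\bf (i)}] given $\GG_{t_k}$, $\hY^{I_k}$ is distributed as $(s_k\eta+d_k)\ee_k$ with $\eta\sim\gamma_{k,\bar\alpha_k}$;
\item[{\bf (ii)}] given $\GG_a$, $\hY^I$ is distributed as $\hY^{I^-}+\hY^{I^+}$, if $I$ is not a cell;
\item[{\bf (iii)}] $\EQ D(\hY)\le C\rho_n$.
\end{itemize}
The construction of $\hY^I$ uses $\alpha$ only on $(0,b]$. Hence $\alpha$ on $I_k$ may itself be chosen in terms of the $\hY^I$ with $b\le t_k$.
\end{theorem}

\begin{proof}
{\bf Centring.} The variable $\varepsilon_I=U_I-Y^I(b)$ has $\EE[\varepsilon_I|\GG_a]=0$. Thus
$$
\bar\varepsilon_I:=\EQ[\varepsilon_I|\GG_a]=\EE[(\zz_I-1)\varepsilon_I|\GG_a],
$$
and Lemma \ref{lz} and Theorem \ref{thP} give
\begin{equation}\label{bias}
\|\bar\varepsilon_I\|_{4,\QQ}\le C\|\zz_I-1\|_{16}\|\varepsilon_I\|_{16}\le C\sqrt{|I|/n}.
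\end{equation}
Put $\tY^I=Y^I+\bar\varepsilon_I\ee_k$, where $I_k$ is the last cell of $I$. Then $\tY^I(b)$ and $U_I$ have the same conditional $\QQ$-mean given $\GG_a$. Since $U_I=\kappa(c,b)U_{I^-}+U_{I^+}$,
\begin{equation}\label{cent}
\EQ\big[(\tY^{I^-}+\tY^{I^+}-\tY^I)(b)\,\big|\,\GG_a\big]=0 .
\end{equation}

{\bf Construction.} We treat the blocks in the order of their right ends, and from shortest to longest when the right ends agree. For each $I$ we produce $\GG_b$-measurable $\delta^I_J\in E_J$, indexed by the blocks $J=(a_J,b_J]\subseteq I$, such that
\begin{equation}\label{dec}
\hY^I=\tY^I+\sum_{J\subseteq I}\delta^I_J
\end{equation}
and the following hold.
\begin{itemize}
\item[(a)] $\|\delta^I_J\|_{4,\QQ}\le Ch$ if $J$ is a cell, and $\|\delta^I_J\|_{4,\QQ}\le C\sqrt{|J|/n}$ otherwise.
\item[(b)] On each level, the numbers $\delta^I_J(b_J)$, read from left to right, are $\QQ$-martingale differences for the filtration generated by them and $\GG_a$.
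\end{itemize}
Each step realizes a coupling of conditional laws given $\GG_a$. Optimal couplings can be chosen measurably \cite[Corollary 5.22]{Vil}, and we realize them with the third auxiliary variable of $I$. Since $\zz_b$ does not involve that variable, under $\QQ$ it is still uniform and independent of the other generators of $\GG_b$.

On $\GG_b$, the measure $\QQ(\cdot|\GG_a)$ has density $\zz_I$ with respect to $\PP(\cdot|\GG_a)$. We apply Lemma \ref{ltr} conditionally with $q=\zz_I$. By H\"older's inequality and Lemma \ref{lz}, the resulting $\GG_a$-measurable bound $B$ satisfies
\begin{equation}\label{B}
\begin{aligned}
\|B\|_{4,\QQ}&\le C\|\zz_a\|_4^{1/4}\|1/\zz_I\|_{12}^{3/4}\big\|(\zz_I-1)(1+|x_\Pi|)\,|x-y|\,\big\|_8\\
&\le C\sqrt{|I|}\,\big\|\,|x-y|\,\big\|_{16}.
\end{aligned}
\end{equation}

Let $I=I_k$ be a cell. Take $x=Y^I(b)/s_k$ and let $y$ be an independent standard normal variable. By \eqref{B}, the $\mathcal W_4$-distance from the conditional $\QQ$-law of $x$ to $\gamma$ has $L^4(\QQ)$-norm at most $C\sqrt h$. In the same way $\mathcal W_4(\gamma,\gamma_{k,\lambda})\le C\sqrt h$. So there is an $\eta$ with conditional law $\gamma_{k,\bar\alpha_k}$ and $\|\eta-x\|_{4,\QQ}\le C\sqrt h$. Put
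$$
\hY^I=(s_k\eta+d_k)\ee_k,\qquad \delta^I_I=\hY^I-\tY^I .
$$
This gives {\bf (i)}. Property (a) follows from \eqref{bias} and Lemma \ref{lz}{\bf (ii)}. Property (b) holds because $\hY^I(b)$ and $\tY^I(b)$ both have conditional mean $h\bar\alpha_k+d_k$.

Now let $I$ be longer, and let $\Xi$ be the vector of all the objects $Y^{I^\pm}$, $\tY^{I^\pm}$, $\hY^{I^\pm}$, $\delta^{I^\pm}_J$. Apply \eqref{B} with $x=Y^I$ and $y=Y^{I^-}+Y^{I^+}$. Given $x$, sample $y'$ from an optimal coupling of the conditional $\QQ$-laws of $x$ and $y$. Then sample $\Xi'$ from the conditional $\QQ$-law of $\Xi$ given $\GG_a$ and $y=y'$. Thus $\Xi'$ and $\Xi$ have the same $\QQ$-law given $\GG_a$. We mark the components of $\Xi'$ by primes. By \eqref{sup}, \eqref{B} and Theorem \ref{thP}{\bf (iii)},
\begin{equation}\label{gain}
\big\|(Y^{I^-}+Y^{I^+})'-Y^I\big\|_{4,\QQ}\le C\sqrt{|I|/n}.
\end{equation}
Define
\begin{gather*}
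\hY^I=(\hY^{I^-}+\hY^{I^+})',\qquad \delta^I_I=(\tY^{I^-}+\tY^{I^+})'-\tY^I,\\
\delta^I_J=(\delta^{I^\pm}_J)'\quad\text{for }J\subseteq I^\pm .
\end{gather*}
Then {\bf (ii)} and \eqref{dec} hold. For $J=I$, property (a) follows from \eqref{gain} and \eqref{bias}, and (b) follows from \eqref{cent}.

On a lower level, the sequence belonging to $I^-$ is $\GG_c$-measurable. Following it by the sequence belonging to $I^+$ therefore gives martingale differences again. Passing from $\Xi$ to $\Xi'$ preserves this property and all the norms. In particular, the constant in (a) does not grow during the induction.

{\bf Summation.} Fix $I$ and a level. At a grid point $t$, the sum of the $\delta^I_J(t)$ over this level equals
$$
\sum_{b_J\le t}\kappa(b_J,t)\,\delta^I_J(b_J)
$$
plus at most one further term. The weights lie in $[0,1]$ and are monotone in $b_J$. By summation by parts, the displayed sum is at most twice the largest partial sum of the $\delta^I_J(b_J)$ in modulus. Hence (b) and Burkholder's inequality give
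$$
\Big\|\sum_J\delta^I_J\Big\|_{4,\QQ}\le C\Big(\sum_J\|\delta^I_J\|_{4,\QQ}^2\Big)^{1/2}.
$$
By (a), this is at most $C\sqrt{|I|h}$ on level $0$ and $C\sqrt{|I|/n}$ on every other level. Summing over the levels and using \eqref{bias}, we get
$$
\|\hY^I-Y^I\|_{4,\QQ}\le C\sqrt{|I|}\,\rho_n .
$$
There are at most $1/\ell$ blocks of length $\ell$, so
$$
\EQ\max_{|I|=\ell}\|\hY^I-Y^I\|\le C\ell^{1/4}\rho_n .
$$
Finally, $D(\hY)\le D(Y)+5\sum_\ell\max_{|I|=\ell}\|\hY^I-Y^I\|$. The sum of $\ell^{1/4}$ over the block lengths is bounded, and $\EQ D(Y)\le C\|D(Y)\|_2\le C\rho_n$. This proves {\bf (iii)}.
\end{proof}

\section{\bf The proof of (\ref{main})}\label{s4}

\begin{theorem}\label{thmain}
Let the data satisfy the assumptions of Section {\rm\ref{game}}, and let $n\ge n_0(L)$. Let $(U,U')$ be, in either order, the pair $(X^n,X)$, or the pair $(S^n,W)$ with standardized steps bounded by $L$. Then
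$$
\underline V(U)\le\overline V(U')+C(L)\frac{\log n}{\sqrt n}.
$$
Consequently, in the one-player problem, and in general whenever both games have a value,
$$
|V(U)-V(U')|\le C(L)\frac{\log n}{\sqrt n}.
$$
\end{theorem}

\begin{proof}
We define a number $v_0$, common to both members of the pair, and show that each member $U$ satisfies
\begin{equation}\label{goal}
\overline V(U)\ge v_0-C\rho_n,\qquad \underline V(U)\le v_0+C\rho_n .
\end{equation}
The theorem follows from \eqref{goal}.

{\bf 1. A Gaussian recursion.} For $y$ in the span of $\ee_0,\dots,\ee_{k-1}$, put $f_k(y)=f(t_k,y_{[0,t_k]})$, and define $g_k(y)$ and $H_k(y,z)$ likewise. Let $v_N=f_N$ and, for $k<N$,
\begin{align*}
z_k(y)&=s_k^{-1}\int v_{k+1}(y+s_kx\ee_k)\,\varsigma(x)\,\gamma(dx),\\
v^\circ_k(y)&=\int v_{k+1}(y+s_kx\ee_k)\,\gamma(dx)+hH_k(y,z_k(y)),\\
v_k&=\min\{g_k,\max\{f_k,v_k^\circ\}\}.
\end{align*}
If a player may not stop, omit that player's barrier from the last line. For every $|\lambda|\le L$,
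\begin{equation}\label{lin}
v^\circ_k(y)=\int v_{k+1}(y+s_kx\ee_k)\,\gamma_{k,\lambda}(dx)+h\big[H_k(y,z_k(y))-\lambda z_k(y)\big].
\end{equation}

Let $\Lambda_k$ be the Lipschitz constant of $v_k$ for $\|\cdot\|$. Then $|z_k|\le\Lambda_{k+1}$. Given $y,y'$, choose $|\lambda|\le L$ with
$$
H_k(y,z_k(y))-H_k(y,z_k(y'))=\lambda[z_k(y)-z_k(y')],
$$
and apply \eqref{lin} at both points. This gives
$$
\Lambda_k\le\max\{L,\ \Lambda_{k+1}+hL(1+\Lambda_{k+1})\}.
$$
Hence $\Lambda_k$ and $|z_k|$ are at most $(1+L)e^L$ for all $k$.

{\bf 2. The maximizer's reply.} Fix a strategy $(w,\sigma)$ of the minimizer. We construct a control $u$ and the family $\hY$ of Theorem \ref{thQ} together. At time $t_k$ the path
$$
Z^k=\sum_{I\in\mathcal P(t_k)}\hY^I
$$
is available. On $I_k$, let $u$ be a measurably chosen maximizer of $\min_w(\beta z+r)$ at $(t_k,Z^k_{[0,t_k]})$, with $z=z_k(Z^k)$. This determines $\alpha$ on $I_k$, and hence the $\hY^I$ with $b=t_{k+1}$. After $t_N$ let $u$ be constant.

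Let $\tau$ be the first $t_k<t_N$ with $v_k(Z^k)\le f_k(Z^k)$. Put $\tau=1$ if there is none or if the maximizer may not stop. Let $t_\nu$ be the first grid point not less than $\tau\wedge\sigma\wedge t_N$. It is a stopping time, and $|t_\nu-\tau\wedge\sigma|\le2h$.

{\bf 3. The revisions.} By \eqref{part}, one passes from $Z^k$ to $Z^{k+1}$ as follows. First add $\hY^{I_k}$. Then, for each longer block $I$ ending at $t_{k+1}$, in order of length, replace $\hY^{I^-}+\hY^{I^+}$ by $\hY^I$. Indexing $Z$ and $v$ by grid times, this replacement changes the value of $v$ by
$$
R_I=v_b(Z^a+\hY^I)-v_b(Z^a+\hY^{I^-}+\hY^{I^+}).
$$
Theorem \ref{thQ}{\bf (ii)} gives $\EQ[R_I|\GG_a]=0$. Since $\{t_\nu>a\}\in\GG_a$,
$$
\EQ\sum_{b\le t_\nu}R_I=-\EQ\sum_{a<t_\nu<b}R_I .
$$
The right side is at most $C\EQ D(\hY)$ in modulus. Therefore
\begin{equation}\label{dyn}
\Big|\EQ v_\nu(Z^\nu)-v_0-\EQ\sum_{k<\nu}\big[v_{k+1}(Z^k+\hY^{I_k})-v_k(Z^k)\big]\Big|\le C\rho_n .
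\end{equation}

The same description shows that $Z^k$ follows $U$. Indeed,
$$
|Z^i(t_i)-U_{t_i}|\le\sum_{I\in\mathcal P(t_i)}|\hY^I(b)-U_I|,
$$
and later replacements alter the value at $t_i$ only when $a<t_i<b$. So $|Z^k(t_i)-U_{t_i}|\le D(\hY)$ for all $i\le k$. Put
$$
\Theta=D(\hY)+\sup_{|t-s|\le2h}|U_t-U_s|+\sqrt h\,(1+\|U\|).
$$
If $|t-t_k|\le2h$, then both $U_{[0,t]}$ and $U_{[0,t)}$ are within $\Theta$ of $Z^k_{[0,t_k]}$.

The modulus of continuity in $\Theta$ has $L^2(\PP)$-norm at most $C\rho_n$. For $S^n$ this is immediate. For $X^n$ it follows from Bernstein's inequality for the number of observations in an interval of length $h$. For $X$ and $W$ the norm is $O(\sqrt{h\log(1/h)})$. Also $\EE\|U\|^2\le C$. Thus $\EQ\Theta\le C\rho_n$.

{\bf 4. The payoff.} Write $z_k=z_k(Z^k)$. The choice of $u$ gives
$$
\alpha_tz_k+r_t\ge H_k(Z^k,z_k)-C\Theta,\qquad t\in I_k .
$$
Combining this with Theorem \ref{thQ}{\bf (i)} and with \eqref{lin} for $\lambda=\bar\alpha_k$, we get
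$$
\EQ\Big[v_{k+1}(Z^k+\hY^{I_k})+\int_{I_k}r_tdt\,\Big|\,\GG_{t_k}\Big]\ge v^\circ_k(Z^k)-C|d_k|-Ch\,\EQ[\Theta|\GG_{t_k}].
$$
For $k<\nu$ we have $t_k<\tau$, and so $v_k^\circ(Z^k)\ge v_k(Z^k)$. Now \eqref{dyn} and Lemma \ref{lz}{\bf (ii)} yield
\begin{equation}\label{ver}
\EQ\Big[v_\nu(Z^\nu)+\int_0^{t_\nu}r_tdt\Big]\ge v_0-C\rho_n .
\end{equation}

The integral differs from $\int_0^{\tau\wedge\sigma}r_tdt$ by at most $C\Theta$. The final payment of the game is at least $v_\nu(Z^\nu)-C\Theta$, as the three cases show:
\begin{itemize}
\item if $\nu=N$, then $v_\nu=f_\nu\le g_\nu$;
\item if $\nu<N$ and $\tau\le\sigma$, then $\tau=t_\nu$ and $v_\nu(Z^\nu)\le f_\nu(Z^\nu)$;
\item if $\nu<N$ and $\sigma<\tau$, then $v_\nu\le g_\nu$.
\end{itemize}
Hence the payoff of the reply is at least $v_0-C\rho_n$.

The reply uses the auxiliary variables, which are $\PP$-independent of $U$. Freezing them gives an ordinary strategy, and $\zz$ becomes the density belonging to that strategy. By Fubini's theorem, some frozen strategy does at least as well as the average. This proves the first inequality in \eqref{goal}.

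{\bf 5. The minimizer's reply.} Fix $(u,\tau)$. On $I_k$ let $w$ minimize $\max_u(\beta z+r)$ at the same point as in Step 2. Let $\sigma$ be the first $t_k<t_N$ with $v_k(Z^k)\ge g_k(Z^k)$, and put $\sigma=1$ if there is none or if the minimizer may not stop.

Step 3 is unchanged. Isaacs' condition gives $\alpha_tz_k+r_t\le H_k(Z^k,z_k)+C\Theta$, and $v^\circ_k(Z^k)\le v_k(Z^k)$ for $k<\nu$. So the left side of \eqref{ver} is at most $v_0+C\rho_n$. The final payment is at most $v_\nu(Z^\nu)+C\Theta$:
\begin{itemize}
\item if $\nu=N$, then $\sigma=1\ge\tau$ and $v_\nu=f_\nu$;
\item if $\nu<N$ and $\tau\le\sigma$, then $v_\nu\ge f_\nu$;
\item if $\nu<N$ and $\sigma<\tau$, then $\sigma=t_\nu$ and $v_\nu(Z^\nu)\ge g_\nu(Z^\nu)$.
\end{itemize}
Freezing the auxiliary variables gives the second inequality in \eqref{goal}.
\end{proof}

The lower bound uses the classical obstruction to strong approximation, namely increments over windows of logarithmic length (cf.\ \cite{KMT}).

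\begin{theorem}
For each $n\ge n_0(L)$ there is a one-player problem satisfying the assumptions of Section {\rm\ref{game}} for which both $V(X)-V(X^n)$ and $V(W)-V(S^n)$ are at least $\frac{\log n}{16L\sqrt n}$.
\end{theorem}

\begin{proof}
Take $\beta=r=0$, $\Delta=\log n/(16L^2n)$ and
$$
f(t,x)=\tfrac12\sup\{x_s-x_{s'}:0\le s'-s\le\Delta\}.
$$
Then $f(t,U_{[0,t]})$ is nondecreasing in $t$, so $V(U)=\EE f(1,U)$. For $X^n$ and $S^n$,
$$
f(1,U)\le\frac{L(n\Delta+1)}{2\sqrt n}\le\frac{\rho_n}{16L}.
$$
The mean of the maximum of $\lfloor1/\Delta\rfloor$ independent $N(0,\Delta)$ variables is asymptotic to $\sqrt{2\Delta\log(1/\Delta)}$. Since $X$ has the law of $(W_t-tW_1)$, both $V(W)$ and $V(X)$ are at least $\rho_n/(8L)$ for large $n$.
\end{proof}

\appendix

\section{\bf The dyadic construction}

We prove Theorem \ref{thP}. For $X$ and $W$ take $Y^I=\sum_{I_k\subseteq I}U_{I_k}\ee_k$; then all the errors vanish. For $X^n$ and $S^n$ we use the conditional quantile transforms of \cite{KMT}. For the walk we condition on the unordered steps, an idea found in \cite{Ch,BG}.

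\subsection{Quantile Transforms}
Let $\Phi$ be the standard normal distribution function. If $T$ has distribution function $G$ and $\upsilon$ is an independent uniform variable, then
$$
\eta=\Phi^{-1}\big(G(T-)+\upsilon[G(T)-G(T-)]\big)
$$
is standard normal. We call it the Gaussian transform of $T$.

\begin{lemma}\label{lq}
Let $T$ be the centred sum of $m$ draws, made either without replacement from a population of size $M>m$, or independently {\rm(}$M=\infty${\rm)}. Suppose that one draw has variance $\sigma_0^2>0$ and differs from its mean by at most $2L$. Put $s^2=\sigma_0^2m(1-m/M)$. Then
$$
|T-s\eta|\le C(1+T^2/s^2)\quad\text{on the event }\{1+|T|/s<c_0s\}.
$$
\end{lemma}

\begin{proof}
For finite $M$, Theorem 1.1 of Hu, Robinson and Wang \cite{HRW} gives, with an absolute constant $A$,
$$
\Big|\log\frac{\PP(\pm T\ge xs)}{1-\Phi(x)}\Big|\le\frac{2AL(1+x)^3}{s},\qquad 0\le x\le\frac s{2AL}.
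$$
Approximate a bounded law by populations of size $M\to\infty$. This gives the same bound for independent draws, at continuity points in the interior of the range.

If $1+x<c_0s$ and $c_0$ is small, both probabilities in the ratio are at most $\frac34$, because $1-\Phi(x)\le\frac12e^{-x^2/2}$. On $(0,\frac34]$, the function $l(p)=\log\frac p{1-p}$ is $4$-Lipschitz in $\log p$. Using $l(1-p)=-l(p)$ and taking one-sided limits, we obtain
$$
|l(G(xs\pm))-l(\Phi(x))|\le C(1+|x|)^3/s,\qquad 1+|x|<c_0s .
$$
For $x=T/s$ the same bound then holds for $|l(\Phi(\eta))-l(\Phi(x))|$. Since $(l\circ\Phi)'(y)\ge(1+|y|)/C$, this difference is at least $|\eta-x|(1+|x|)/C$. The claim follows.
\end{proof}

\subsection{Definition of the Pieces}
For $X^n$ let $\mathcal N_I$ be the number of observations in $I$. For $S^n$ let it be the unordered collection of the steps made in $I$. Put $\widetilde U_I=U_c-\frac12(U_a+U_b)$.

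Using the first two auxiliary variables of $I$, let $\eta_I$ be the Gaussian transform of $\sqrt nU_I$ conditionally on $\mathscr F_a$. If $I$ is not a cell, let $\zeta_I$ be the Gaussian transform of $\sqrt n\widetilde U_I$ conditionally on $\mathcal N_I$. For $X^n$ both conditional laws are centred binomial. For $S^n$ they are the laws of a sum of independent steps and of a centred half-sample drawn without replacement from $\mathcal N_I$.

Fix $I$ and start from $\GG_a$. Reveal $\mathcal N_I$ and $\eta_I$. Then, for the blocks $J\subseteq I$ other than cells, in order of decreasing length, reveal $\mathcal N_{J^-}$, $\mathcal N_{J^+}$ and $\zeta_J$. When the turn of $J$ comes, the observations in $J$ are still independent and uniform, or the steps in $J$ are still in uniformly random order. So the conditional law of $\widetilde U_J$ depends only on $\mathcal N_J$. It follows that $\eta_I$ and the $\zeta_J$, $J\subseteq I$, are independent standard normal variables, independent of $\GG_a$.

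Define $Y^I\in E_I$ by $Y^I(b)=s_I\eta_I$ and L\'evy's rule: at the midpoint of $J\subseteq I$, its value is the average of its values at the ends of $J$ plus $\frac12\sqrt{|J|}\,\zeta_J$. On the grid points of $I$, this gives the law of $X_t-\kappa(a,t)X_a$, or of $W_t-W_a$ for the walk. That is assertion {\bf (i)} of Theorem \ref{thP}.

Put
$$
\varepsilon_I=U_I-s_I\eta_I,\qquad \widetilde\varepsilon_I=\widetilde U_I-\tfrac12\sqrt{|I|}\,\zeta_I .
$$
The same $\zeta_J$ serve $I$ and its halves, and $\kappa(c,\cdot)$ is affine. Hence $y=Y^I-Y^{I^-}-Y^{I^+}$ is affine on the grid points of each of $[a,c]$ and $[c,b]$. Such functions form a two-dimensional subspace of $E_I$. From $U_I=\kappa(c,b)U_{I^-}+U_{I^+}$ and $U_{I^-}=\frac12U_I+\widetilde U_I$ we get
$$
y(b)=\kappa(c,b)\varepsilon_{I^-}+\varepsilon_{I^+}-\varepsilon_I,\qquad y(c)=\varepsilon_{I^-}-\tfrac12\varepsilon_I-\widetilde\varepsilon_I .
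$$
The coefficient of $\ee_k$ in $y$ is $y(t_{k+1})-\kappa(t_k,t_{k+1})y(t_k)$. Since $1-t_k\ge|I|$, it is at most $5h\|y\|/|I|$ in modulus. Thus
\begin{equation}\label{rev}
\|y\|+\sqrt{|I|}\,|y|\le C\big(|\varepsilon_I|+|\varepsilon_{I^-}|+|\varepsilon_{I^+}|+|\widetilde\varepsilon_I|\big).
\end{equation}

\subsection{The Size of the Errors}
Write $m=n|I|$ and $\chi_I=(U_b-U_a)/\sqrt{|I|}$. Put
$$
\psi_I=\frac{\sqrt{|I|}\,U_a}{1-a}\quad\text{for }X^n,\qquad
\psi_I=\frac1{\sqrt m}\sum_{i/n\in I}(\xi_i^2-1)\quad\text{for }S^n .
$$
Each of $\chi_I,\psi_I$ is a sum over $i$ of centred functions of $\xi_i$, bounded by $C/\sqrt m$. For blocks $I,J$ of levels $j,j'$,
\begin{equation}\label{cov}
|\EE\chi_I\chi_J|+|\EE\psi_I\psi_J|\le C2^{-|j-j'|/2}.
\end{equation}
For $S^n$ this is immediate. For $X^n$ it follows from $\EE X^n_sX^n_t=s(1-t)$, $s\le t$, and $1-a\ge|I|$. In particular, by Bernstein's inequality, every fixed moment of $\chi_I$ and $\psi_I$ is bounded.

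For a grid point $t$, let $\mathcal B(t)$ consist of $\mathcal P(t)$, the blocks with $a<t<b$, and the halves of the latter. Put
$$
\Gamma_I=1+\chi_I^2+\psi_I^2+\chi_{I^-}^2+\chi_{I^+}^2,
$$
omitting the last two terms for a cell. We claim that there is a constant $C_1$, independent of $K\ge1$, such that the event
$$
\Omega_0=\Big\{\max_t\sum_{I\in\mathcal B(t)}\Gamma_I\le C_1\log n\Big\}
$$
has probability at least $1-n^{-16}$.

Indeed, $\mathcal B(t)$ together with the halves of its members has a bounded number of blocks on each level. The vector of the $\chi_I$ over these blocks has dimension $d\le C\log n$. By \eqref{cov}, its scalar product with a unit vector has variance at most $C$. That product is a sum of independent terms bounded by $C/\sqrt{nh}\le C/\sqrt{\log n}$. By Bernstein's inequality, it exceeds $\lambda\sqrt{\log n}$ with probability at most $n^{-\lambda/C}$ for $\lambda\ge1$. The same applies to the $\psi_I$. A union bound over $t$ and over a $\frac12$-net of the unit sphere, of size at most $5^d$, proves the claim.

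Every block belongs to some $\mathcal B(t)$. Hence $\Gamma_I\le C_1m/K$ on $\Omega_0$ for all $I$. The parameter $s^2$ of Lemma \ref{lq} takes the following values:
$$
\begin{array}{c|cc}
 & T=\sqrt nU_I & T=\sqrt n\widetilde U_I\\[2pt]\hline\\[-9pt]
X^n & ns_I^2\,(1-\psi_I/\sqrt m) & \frac m4(1+\chi_I/\sqrt m)\\[4pt]
S^n & ns_I^2 & \frac m4(1+\psi_I/\sqrt m-\chi_I^2/m).
\end{array}
$$
Let $s_*$ be $\sqrt n\,s_I$ in the first column and $\sqrt m/2$ in the second. In all cases $|T|\le C\sqrt{m\Gamma_I}$. Fix $K$ so large that, on $\Omega_0$, we have $s/s_*\in[\frac12,2]$ and the condition of Lemma \ref{lq} holds. Then, on $\Omega_0$,
$$
|T-s\eta|\le C\Gamma_I,\qquad |\eta|\le C\sqrt{\Gamma_I},\qquad |s-s_*|\le C\sqrt{\Gamma_I},
$$
and therefore
\begin{equation}\label{err}
|\varepsilon_I|+|\widetilde\varepsilon_I|\le C\Gamma_I/\sqrt n\qquad\text{on }\Omega_0 .
\end{equation}

From their definitions, $\varepsilon_I$ and $\widetilde\varepsilon_I$ are bounded in $L^{32}$. So the complement of $\Omega_0$ contributes at most $Cn^{-1/2}$ to their $L^{16}$-norms. With \eqref{err} and \eqref{rev}, this proves {\bf (ii)} and {\bf (iii)}.

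The same two inequalities give $D(Y)\le C\rho_n$ on $\Omega_0$. There are at most $2n$ blocks, so $\|D(Y)\|_4\le Cn$, and the complement of $\Omega_0$ contributes at most $Cn^{-3}$ to $\|D(Y)\|_2$. This proves {\bf (iv)}. \qed

\end{document}
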